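# Gradient-free Equilibrium Tracking in Fading Networks with Arbitrarily Many Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a network in which every device adapts its powers, and observes only the value of its own loss, can follow the Nash equilibrium of the current slot while the channels keep fading. The loss is the transmit power plus a penalty for missing a target rate. The gains are bounded, bounded away from zero, and band-limited with normalized bandwidth $\beta$. The devices share a clock and the static network parameters. For $M$ devices and a common receiver, the admissible bandwidth does not shrink to zero as $M$ grows. With exact feedback, a deterministic protocol gives every device bounded total dynamic regret if $\beta<1/2$ for one band, and if $\beta\le10^{-10}/S^2$ for $S$ bands. The regret bound itself depends on $M$. A second receiver changes the answer: for one band and suitable loss parameters, even a central controller incurs linear worst-case dynamic regret once $\beta>1/(M-1)$.

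**Index Terms**—Zeroth-order feedback, dynamic regret, time-varying games, band-limited fading, over-the-air computation

## I. INTRODUCTION

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] showed that a mobile device can learn to allocate power over $S$ bands from one number per slot, the value of its own loss. Their guarantee compares one focal device with its best fixed allocation. In their network, however, the interference comes from other devices with the same problem to solve. Moreover, fading caused by motion at bounded speed is band-limited. This suggests a more demanding question. *If all devices adapt at once, can each one stay at its best response to the current slot, and must the network slow down as devices are added?*

A count suggests that it must. Each loss depends on $MS$ fading gains, which carry $MS\beta$ degrees of freedom per slot, and each device observes one number. A device cannot simply predict its effective channel either. That channel contains the powers chosen by the others, so it need not be band-limited.

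Existing results do not settle the question. For arbitrary convex losses, the best cumulative regret with one-point feedback is $\tilde O(S^{3/2}\sqrt T)$ [2], against a fixed benchmark. Bounds against a moving optimum [3, 4] or a moving equilibrium [5] require its total variation to be sublinear, whereas persistent fading makes it linear. Learning in multiple access games converges to a fixed equilibrium when there are no rate targets [6]. A single decision maker can track an optimum exactly using gradients and a finite-dimensional model of the dynamics [7], or by extremum seeking in continuous time [8].

Our contributions are as follows, for positive, bounded, band-limited gains and devices that all follow the protocol.

- With a common receiver, one band and exact feedback, $\beta<1/2$ suffices for bounded total dynamic regret, for every $M$ (Theorem 1).
- With a common receiver and $S$ bands, $\beta\le10^{-10}/S^2$ suffices for every $M$. The guarantee degrades polynomially with feedback errors (Theorem 2).
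- With two receivers, one band and specified loss parameters, the count is a real obstruction: $\beta>1/(M-1)$ forces linear regret (Theorem 3).

Several ingredients have precedents. Messages have been embedded in power levels [9] and in bandit collisions [10], and sums can be computed over a multiple access channel [11]. Our single-band predictor is a deterministic form of Szegő-type noisy prediction [12]. Modulation is used to separate multiplexed signals in [13], and the window of Lemma 4 comes from [14]. The new point is a loop: accurate prediction turns the loss feedback into an adder channel, and this channel sustains the prediction at a cost that does not grow with $M$.

## II. ONLINE TRACKING PROBLEM AND FRAMEWORK

Until Section V, $M$ devices transmit to one receiver over $S$ bands. Device $k$ has gains $g_k^s$ and chooses $p_k\in\mathcal P_k=\{p\in\mathbb R_+^S:\sum_sp^s\le\bar P_k\}$. As in [1], interference is treated as noise, so the rate and the loss are

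$$R_k(p;g)=\sum_s\log\frac{I^s}{I^s-g_k^sp_k^s},\qquad I^s=\sigma^2+\sum_jg_j^sp_j^s,\tag{1}$$

$$L_k(p;g)=\sum_sp_k^s+\lambda_k\,[R_k^{\min}-R_k(p;g)]^+ .\tag{2}$$

The constants $\sigma^2,\bar P_k,\lambda_k,R_k^{\min}$ are positive.

A real function is *$\beta$-limited* if it is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $\pi\beta$. Equivalently, it is bounded with spectrum in $[-\pi\beta,\pi\beta]$. Bandwidths add under multiplication, and Bernstein's inequality states that $\sup|f^{(n)}|\le(\pi\beta)^n\sup|f|$ [15]. We assume that each $g_k^s(t)$ is $\beta$-limited with values in $[g_-,g_+]$, where $g_->0$. For a Doppler frequency $f_D$ and a slot duration $T_s$, this corresponds to $\beta=4f_DT_s$.

After slot $t$, device $k$ observes only $L_k(p(t);g(t))$. It knows its index, the slot number, and all the static parameters above. Its performance is measured by

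$$\mathrm{Gap}_k(t)=L_k(p(t);g(t))-\min_{p_k'\in\mathcal P_k}L_k(p'_k,p_{-k}(t);g(t)).\tag{3}$$

The *dynamic regret* is $\sum_{t\le T}\mathrm{Gap}_k(t)$. If it is bounded, the average regret of [1] is at most $O(1/T)$.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The constants $C,c>0$, and those in $O(\cdot)$, depend only on the static parameters, including $M$. Estimates of gains are always clipped to $[g_-,g_+]$.

## III. ONE-POINT FEEDBACK AS AN ADDER CHANNEL

The loss reveals the rate only when the rate does not exceed its target. We therefore operate just below equilibrium.

For any gains $\tilde g$, the losses are continuous and convex in each device's own powers, so a Nash equilibrium exists [16]. Fix a rule that selects one, denoted $q=q(\tilde g)$.

**Lemma 1.** *Fix $C_0$ and let $\delta$ be small enough. Suppose that $|\tilde g-g(t)|\le\delta$, that $p(t)\ge0$, and that $|p(t)-(1-\sqrt\delta)q|\le C_0\delta$. Then $p(t)$ is feasible, all rates are below their targets, and $\mathrm{Gap}_k(t)\le C\sqrt\delta$ for all $k$.*

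*Proof.* We have $R_k(q;\tilde g)\le R_k^{\min}$, since otherwise device $k$ would gain by lowering its powers. Because $\sigma^2>0$ and all powers are bounded, scaling them by $1-\sqrt\delta$ multiplies each SINR, and hence each rate, by at most $1-c\sqrt\delta$. It also leaves a slack $\sqrt\delta\bar P_k$ in each budget. Both margins absorb perturbations of order $\delta$. The bound on the gap holds because the losses are Lipschitz in $(p,g)$. ∎

Suppose now that all devices share a *coarse* prediction $\tilde g$ of all the gains, within $\delta$. Suppose also that each device has a private *fine* prediction $\hat g_k$ of its own gains, within $\eta\le\delta$. To submit an integer $z_k\in[0,\delta^3/\eta]$, device $k$ transmits

$$p_k^s=\frac{\bar x_k^s}{\hat g_k^s},\qquad \bar x_k^s=\tilde g_k^s\big((1-\sqrt\delta)q_k^s+\delta\big)+\frac{\eta}{\delta^2}\,z_k\,\mathbf 1\{s=1\}.\tag{4}$$

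**Lemma 2.** *If $\delta$ is small enough and the feedback errors are at most $\eta$, then Lemma 1 applies to (4), and every device learns $\sum_jz_j$ exactly.*

*Proof.* We have $|\tilde g-\hat g|\le2\delta$ and $\eta z_k/\delta^2\le\delta$, so Lemma 1 applies. The received powers are $\bar x_j^s+O(\eta)$. Thus device $k$ observes, within $C\eta$, the rate that the received powers $\bar x$ would produce. This ideal rate is a known decreasing function of $\sum_{j\ne k}z_j$. Since $\bar x_k^1\ge g_-\delta$, its consecutive values differ by at least $c\delta\cdot\eta/\delta^2$. This exceeds $2C\eta$ for small $\delta$. ∎

Several sums fit in one slot as digits in a base that prevents carries. A broadcast is a sum in which all other devices submit zero.

Two devices for starting the protocol will be needed.

- *Start-up signalling.* Without coarse predictions, use (4) with $q=0$ and $\tilde g\equiv g_-$. The powers are $O(\delta)$, the rates are below their targets, and decoding is unchanged.
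- *Low-power probing.* If every device puts a small power $p_0$ on band $s$ alone, then

$$\sigma^2R_k/p_0=g_k^s+O(p_0).\tag{5}$$

Both incur a constant gap, so we use them only for a bounded time.

## IV. ZEROTH-ORDER TRACKING ALGORITHMS

### A. A single band

Let $S=1$. The rate reveals the device's share of the received power, $\alpha_k=1-e^{-R_k}=g_kp_k/I$. A single sum then determines every device's gain:

$$I=\frac{\sigma^2}{1-\sum_j\alpha_j},\qquad g_k=\frac{\alpha_kI}{p_k}.\tag{6}$$

**Theorem 1.** *Consider a common receiver, $S=1$, $\beta<1/2$ and exact feedback. For every $M$, there are a deterministic distributed policy and constants $C,\gamma>0$ such that $\mathrm{Gap}_k(t)\le Ce^{-\gamma t}$ for all $k$, all $t$ and all admissible channels.*

**Lemma 3.** *Let $\beta<\theta<1$. There is $C_1$ such that, for large $n$, a gain $g(t)$ can be predicted within $e^{-(1-\theta)n}$ from samples at the slots in $[t-C_1n,\,t-3]$ that have errors at most $e^{-n}$.*

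*Proof.* Take $\beta<\beta'<\theta_1<\theta_2<\theta$. The function equal to $\theta_1-1$ on $|\omega|\le\pi\theta_1$, and to $\theta_1$ on the rest of the circle, has mean zero. A Fejér mean of high order is at most $\theta_1$ everywhere, and is less than $\theta_2-1$ on the arc $|\omega|\le\pi\beta'$. It equals $\operatorname{Re}f(e^{\mathrm i\omega})$ for a real polynomial $f$ with $f(0)=0$.

A long Taylor section $\psi$ of $e^f$ therefore satisfies $\psi(0)=1$, $|\psi|\le e^{\theta_2}$ on the circle, and $|\psi|\le e^{\theta_2-1}$ on the arc. Choose $c_1,c_2=O(n^2)$ so that

$$H(z)=\psi(z)^n(1+c_1z+c_2z^2)=1+\sum_{j\ge3}H_jz^j.$$

Predict $g(t)$ by $-\sum_{j\ge3}H_jg(t-j)$, using the noisy samples. The sample errors contribute at most $\mathrm{poly}(n)\,e^{\theta_2n}e^{-n}$.

The remaining error is $\sum_{j\ge0}H_jg(t-j)$, with $H_0=1$. Let $\phi$ be smooth, supported in the arc, and equal to one near $[-\pi\beta,\pi\beta]$. Replacing $H$ by $\phi H$ does not change this sum. The Fourier coefficients of $\phi H$ have $\ell^1$ norm at most $C\|\phi H\|_{C^1}\le\mathrm{poly}(n)\,e^{(\theta_2-1)n}$. ∎

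*Proof of Theorem 1.* Fix $\theta\in(\beta,1/2)$. Choose $\nu,\kappa>0$ so small that $a=2-(2M+4)\nu$ satisfies

$$a(1-\theta-C_1\kappa)>1.\tag{7}$$

Put $\eta_t=e^{-\kappa t}$ and $\delta_t=\eta_t^\nu$. In slot $t$, the devices use (4) to carry two messages.

1. Each device broadcasts its fine prediction of $g_k(t+1)$, rounded to a multiple of $\delta_{t+1}$. This supplies the next coarse predictions. It takes $M$ digits in a base at most $\eta_t^{-2\nu}$.
2. The devices add the numbers $\alpha_k(t-1)-\bar\alpha_k(t-1)$, rounded to multiples of $\eta_t^a$ and shifted to be nonnegative. Here $\bar\alpha_k=\bar x_k/(\sigma^2+\sum_j\bar x_j)$ is the ideal share.

After decoding slot $t-1$, device $k$ knows both $\bar\alpha_k$ and $\sum_j\bar\alpha_j$. Moreover, $\alpha_k-\bar\alpha_k=O(\eta_t)$. The packed integer is thus at most $C\eta_t^{1-a-2M\nu}=C\eta_t^{-1+4\nu}$. For large $t$ this is at most $\delta_t^3/\eta_t$, as Lemma 2 requires.

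Since $\sigma^2/I\ge c$ and $\alpha_k/p_k\le C$, equation (6) now gives $g_k(t-1)$ within $C\eta_t^a$.

Before slot $t-1$, device $k$ therefore holds samples up to slot $t-3$. Apply Lemma 3 with $n=\lceil\kappa t/(1-\theta)\rceil$. The samples it uses have errors at most $Ce^{-a\kappa(t-C_1n)}$, which is at most $e^{-n}$ for large $t$ by (7). The device thus predicts $g_k(t)$ within $\eta_t$, in time to broadcast the rounded value in slot $t-1$. This closes the induction.

To start, fix a large $t_0$ and probe with (5) for $t<t_0$, taking $p_0$ small enough to supply the required samples. In slot $t_0$, use start-up signalling to send the first message only. For $t>t_0$, Lemma 1 gives $\mathrm{Gap}_k(t)\le C\sqrt{\delta_t}$. ∎

### B. Several bands

For $S>1$, the rate no longer reveals the shares. The devices must solve a coupled nonlinear system with $MS$ unknown signals. However, the coupling passes only through the $S$ totals $I^s$, and this keeps the communication cost independent of $M$.

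**Theorem 2.** *Consider a common receiver and $\beta\le10^{-10}/S^2$. Suppose that the feedback errors are arbitrary but bounded by a known $\varepsilon\ge0$. For every $M$, there are a deterministic distributed policy and constants $C,\gamma>0$, independent of $\varepsilon$, such that*

$$\mathrm{Gap}_k(t)\le C\,(e^{-\gamma t}+\varepsilon^\gamma)$$

*for all $k$, all $t$ and all admissible channels.*

In particular, feedback with $O(\log T)$ bits of precision gives bounded dynamic regret over a horizon $T$.

Time is divided into blocks. A block has a large integer parameter $n$ with $\varepsilon\le e^{-25n}$, and we set

$$B=2^{18}S^2n,\quad h=2^{13}S,\quad N=B/h=32Sn,\quad J=128MS,$$

$$\eta=e^{-n},\qquad\rho=e^{-n/J},\qquad\delta=e^{-\kappa n}.$$

The constant $\kappa\le1/J$ is fixed in Lemma 5. The block has $B$ slots, numbered from zero, and $\beta B\le10^{-4}n$. The slots $t_j=jh$, $0\le j<N$, are *measurement slots*. The other slots are used for signalling.

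---

**Algo. 1** One block of the tracking protocol

**Input:** private predictions within $\eta$ and common predictions within $\rho$, for the whole block.

*{Measurement slots}* Transmit the powers of Lemma 5 and store the rate.

*{Signalling slots}* Transmit (4), in order to:

1. solve for the device's own gains in the previous block (Lemma 6);
2. extrapolate them to the next block (Lemma 4);
3. broadcast the rounded predictions.

---

Define the window

$$G(t)=\Big(\frac{\sin u}{u}\Big)^{10n},\qquad u=\frac{8(t-B/2)}{B}.$$

At integer $t$ the number $u$ is rational, so $0<G(t)\le1$. Let $\mathcal T$ be the space of vectors of $MS$ real trigonometric polynomials with period $B$ and degree at most $13n$. Its norm is the Euclidean norm of the values at the measurement slots.

**Lemma 4.** *For large $n$:*

*(i) Some $P^\circ\in\mathcal T$ satisfies $|P^\circ(t)-G(t)g(t)|\le\tau:=e^{-13.8n}$ on $[0,B]$.*

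*(ii) If a gain is known within $e^{-11n}$ at $n$ slots of the block spaced $B/(8n)$ apart, it can be computed within $e^{-4n}$ on $[0,7B]$.*

*Proof.* (i) Take $P^\circ(t)=\sum_{l\in\mathbb Z}(Gg)(t+lB)$. The function $Gg$ is integrable and has type at most $\pi\beta+80n/B$. Hence $P^\circ$ has degree at most $\beta B/2+40n/\pi\le13n$. For $l\neq0$ we have $|u|\ge4(2|l|-1)$, so these terms total at most $3g_+4^{-10n}\le\tau$.

(ii) Use Lagrange interpolation. On $[0,7B]$, the absolute values of the basis polynomials sum to at most $(112n)^{n-1}/(n-1)!\le e^{6n}$. By Bernstein's inequality, the remainder is at most $g_+(7\pi\beta B)^n/n!\le g_+e^{-5n}$. ∎

For given powers $p(t_j)$, write $F_j(g)=(R_k(p(t_j);g))_k$, and let $A_j$ be the Jacobian of $F_j$ at $\tilde g(t_j)$. By (1),

$$\frac{\partial R_k}{\partial g_i^s}=p_i^s\Big(\frac1{I^s}-\frac{\mathbf 1\{i\ne k\}}{I^s-g_k^sp_k^s}\Big).\tag{8}$$

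Define $\mathcal AP=(A_jP(t_j))_j$ for $P\in\mathcal T$. The next lemma shows that exponentially small perturbations of the equilibrium make this operator sufficiently well conditioned.

**Lemma 5.** *There is $\kappa\in(0,1/J]$ with the following property. For large $n$, one can choose vectors $v_j\in\{0,\dots,2MS\}^{MS}$, using only $\tilde g$, such that the powers*

$$p(t_j)=(1-\sqrt\delta)\,q(\tilde g(t_j))+\delta v_j$$

*give $\|\mathcal AP\|\ge\rho^{1/8}\|P\|$ for all $P\in\mathcal T$.*

*Proof.* Put $m=32n$ and $z_j=e^{2\pi\mathrm ij/N}$. Consider vectors $\Psi$ of $MS$ complex polynomials of degree less than $m$, with the Euclidean norm on coefficients. The operator

$$\mathcal M\Psi=m^{-1/2}\big(A_j\Psi(z_j)\big)_j$$

is square, of size $MN$, and $\|\mathcal M\|\le C$ by Parseval's identity.

*Step 1: a large determinant.* Start from reference powers, which need not be feasible. At $t_j$, every device puts power one on the band $s\equiv j\pmod S$ and zero elsewhere. By (8), $A_j$ then acts only on that band, through the matrix with entries $(\mathbf 1\{i=k\}-g_k/I)/(I-g_k)$. Its determinant is $\sigma^2/(I\prod_k(I-g_k))\ge c$.

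For each band, the corresponding points $z_j$ are rotated $m$-th roots of unity. Evaluation at them, scaled by $m^{-1/2}$, is unitary. Thus $|\det\mathcal M|\ge c^N$.

Now replace the reference powers one slot at a time. By (8), as a function of the powers in one slot, $\det\mathcal M$ is a polynomial of degree at most $2MS$ divided by $\prod_{k,s}I^s(I^s-g_k^sp_k^s)$. This denominator lies in $[c,C]$.

By Lagrange interpolation in each variable, the modulus of the polynomial at the reference point is at most $(C/\delta)^{2M^2S^2}$ times its maximum on the allowed grid. Choose the grid point that maximizes $|\det\mathcal M|$, breaking ties by a fixed rule. After $N$ replacements,

$$|\det\mathcal M|\ge\delta^{CN},\tag{9}$$

where $C$ does not depend on $\kappa$, provided $\delta\le1/2$.

*Step 2: one nearly invisible signal would produce many.* Let $P\in\mathcal T$ have largest sampled entry of modulus one, attained at $t_{j_0}$, and put $\zeta=z_{j_0}$. There is a polynomial vector $\Psi_0$ of degree at most $26n$ with $\Psi_0(z_j)=z_j^{13n}P(t_j)$.

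Let $0<\theta<1$ and $r=\lceil\theta n\rceil$. For $0\le i<r$, the vector $\Psi_i=(z-\zeta)^i\Psi_0$ has degree less than $m$, and $\|\mathcal M\Psi_i\|\le2^r\|\mathcal AP\|$.

Consider the functional that returns the $i$-th Taylor coefficient at $\zeta$ of the maximizing coordinate. It has modulus one on $\Psi_i$ and vanishes on $\Psi_{i+1},\dots,\Psi_{r-1}$. Its norm is at most $\sqrt m\binom mi\le\sqrt m(em/r)^r$. The $r$ vectors therefore span a volume of at least $(\sqrt m(em/r)^r)^{-r}$. Hadamard's inequality gives

$$|\det\mathcal M|\le C^N\big(\sqrt m\,(2em/r)^r\,\|\mathcal AP\|\big)^r.$$

Combining this with (9), and using $N/r\le32S/\theta$, we get

$$\|\mathcal AP\|\ge m^{-1/2}\exp\!\big(-(\theta n+1)\log(64e/\theta)-C\kappa n/\theta\big).$$

Choose $\theta$, and then $\kappa\le1/J$, so that $\theta\log(64e/\theta)$ and $C\kappa/\theta$ are both at most $1/(32J)$. Since $\|P\|\le\sqrt{MSN}$, the claim follows for large $n$. ∎

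A *word* is one sum of $M$ integers, each of modulus at most $\rho^{-3}$.

**Lemma 6.** *Suppose that the common predictions are within $\rho$ and that the measurement slots are played as in Lemma 5. For large $n$, using at most $135JSN$ words in at most $54J$ rounds, each device obtains its own gains within $e^{-11n}$ at the slots $B/2+lB/(8n)$, $0\le l<n$.*

*Proof. Step 1: an approximate inverse with low-rank coupling.* Let $V_jx=(\sum_ip_i^s(t_j)x_i^s)_s\in\mathbb R^S$. By (8), the $k$-th entry of $A_jx$ is a known linear function of $x_k$ and $V_jx$. Hence $\mathcal A$ differs by rank at most $SN$ from an operator $\mathcal D$ that is block diagonal over the devices. Set

$$\mathcal B=(\mathcal A^\top\mathcal A+\rho)^{-1}\mathcal A^\top,\qquad\mathcal B_0=(\mathcal D^\top\mathcal D+\rho)^{-1}\mathcal D^\top .$$

Lemma 5 gives $\|\mathcal B\|\le\rho^{-1/8}$ and $\|\mathcal B\mathcal A-\mathrm{Id}\|\le\rho^{3/4}$. The operator $\mathcal B_0$ is block diagonal, with norm at most $\rho^{-1/2}/2$.

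The two inverses above differ by rank at most $2SN$, so $\mathcal B-\mathcal B_0$ has rank at most $3SN$. Write $\mathcal B=\mathcal B_0+\mathcal U\mathcal W$, where $\mathcal U$ has at most $3SN$ orthonormal columns and $\|\mathcal W\|\le\rho^{-1/2}$. Every device can compute these operators.

*Step 2: the iteration.* Each device holds its own components of some $P\in\mathcal T$, initially zero. For $i=0,\dots,26J+1$, we maintain

$$\|P-P^\circ\|\le E_i:=\rho^{(i-1)/2}.$$

This holds for $i=0$ because $\|P^\circ\|\le C\sqrt N$. Write $E=E_i$, and note that $\tau\le\rho E$ throughout.

Let $x(t_j)$ be the projection of $P(t_j)/G(t_j)$ onto the box

$$\{x\in[g_-,g_+]^{MS}:\ |x-\tilde g(t_j)|\le\rho\}.$$

The box contains $g(t_j)$, so $G|x-g|\le2E$ and $|Gx-P|\le4E$. With $y_j$ the vector of observed rates, define

$$e_j=G(t_j)\big(y_j-F_j(x(t_j))\big)+A_j\big(G(t_j)x(t_j)-P(t_j)\big).$$

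On the box, the Jacobian of $F_j$ is $A_j+O(\rho)$. The feedback errors are smaller than $\tau$. Therefore

$$e_j=A_j(P^\circ-P)(t_j)+O(\rho E).\tag{10}$$

The intended update is $P\leftarrow P+\mathcal Be$.

*Step 3: distributing the update.* Every number submitted in this iteration has modulus at most $E/\rho$ and is rounded to a multiple of $\rho E$. Each sum therefore costs one word.

In a first round, the devices compute $V_j(Gx-P)$ and $V_j(Gx)$ within $O(\rho E)$, using $2SN$ words. The terms of the first sum are $O(E)$. For the second sum, each device keeps a rounded copy of its term, initially zero. It submits the rounded difference between the current term and the copy, and adds that amount to the copy. This difference is $O(\rho^{-1/2}E)$, and rounding errors do not accumulate.

A rate is Lipschitz in the nonnegative interference power. After replacing negative interference estimates by zero, device $k$ can thus evaluate its entry of $GF_j(x)$ within $O(\rho E)$. It obtains its part of a vector $\hat e$ that still satisfies (10). In particular, $\|\hat e\|\le CE$.

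In a second round, the devices add their contributions to $\mathcal W\hat e$, using at most $3SN$ words. These contributions are $O(\rho^{-1/2}E)$. Each device then forms its part of $\mathcal B_0\hat e+\mathcal U\mathcal W\hat e$ and adds it to $P$. Including rounding, the new error is at most

$$\rho^{3/4}E+C\sqrt N\rho^{7/8}E\le\rho^{1/2}E.$$

After $26J+1\le27J$ iterations, $E=e^{-13n}$. The slots in the statement are measurement slots with $0\le u\le1$, where $G\ge(5/6)^{10n}\ge e^{-1.83n}$. At these slots, $|x-g|\le2E/G\le e^{-11n}$. ∎

*Proof of Theorem 2.* Fix a large $n_0$. If $\varepsilon>e^{-25n_0}$, the claim holds by enlarging $C$. Otherwise, start with $n_0$ and double $n$ after each block, as long as this preserves $\varepsilon\le e^{-25n}$. Keep $n$ constant thereafter.

*Communication budget.* A signalling slot carries $J/8$ shifted words in base $\lfloor\rho^{-4}\rfloor$, because $\rho^{-J/2}=e^{n/2}\le\delta^3/\eta$.

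Processing the previous block takes at most $135JSN\le BJ/60$ words. The next block has at most $2B$ slots, and its coarse precision is $\rho$ or $\rho^2$. Its predictions can therefore be broadcast in $2MSB=BJ/64$ words.

Allowing one partly filled slot per round, these tasks use at most $8B/30+55J\le B/2$ slots. That many signalling slots are available.

*Induction.* By Lemmas 6 and 4(ii), the measurements of block $i-1$ give predictions for block $i+1$ within $e^{-4n_{i-1}}\le e^{-n_{i+1}}$. Rounding and broadcasting them supplies the coarse predictions. Algo. 1 thus produces the input for the next block.

*Start.* In blocks 0 and 1, probe band $s$ at the measurement slots $B/2+lB/(8n)+(s-1)h$, using $p_0=e^{-12n}$. By (5), the errors are $O(p_0+\varepsilon/p_0)$, hence at most $e^{-11n}$. Lemma 4(ii) then gives fine predictions for blocks 1 and 2 from block 0, and for block 3 from block 1. Start-up signalling in block 1 broadcasts the coarse predictions for block 2. Algo. 1 runs from block 2 onward, with steps 1 and 2 omitted in that block.

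*Gap.* From block 2 onward, Lemma 1 gives $\mathrm{Gap}_k(t)\le Ce^{-\kappa n/2}$ in every slot. While $n$ is doubling, $t\le2B$. Once it has stopped, $e^{-50n}<\varepsilon$. ∎

*The role of $M$.* The number of iterations and the number of words per slot are both proportional to $J$, so $J$ cancels from the cost of solving for the gains. Only the broadcast grows with $M$, and it is paid for by making the common predictions coarser. In this scheme, adding devices lowers $\gamma$ and leaves the admissible bandwidth unchanged.

## V. A LOWER BOUND FOR TWO RECEIVERS

Now let $S=1$. Device 1 is decoded at receiver 1, and devices $2,\dots,M$ at receiver 2. Every device is heard at both receivers. Each rate is given by (1), using the gains to that device's receiver.

**Theorem 3.** *Let $M\ge3$ and $\beta>1/(M-1)$. Let all $2M$ gains be $\beta$-limited with values in $[1,2]$. Take $\sigma^2=\bar P_k=1$, $\lambda_k=12M$ and $R_k^{\min}=\log(1+\Gamma)$, where $\Gamma=1/(3M)$. There is $c>0$ such that, for every large $T$ and every measurable policy, some channel gives*

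$$\mathbb E\sum_k\sum_{t\le T}\mathrm{Gap}_k(t)\ge cT.$$

*This holds even for a randomized central controller that observes all the losses exactly.*

The reason is that devices $2,\dots,M$ must vary their powers to offset their own fading. These variations modulate the cross gains and make the interference at receiver 1 unpredictable.

*Proof.* Put $K=M-1$. Fix both gains of device 1 at one. For $j\ge2$, let the direct gain be a known function $b_j(t)$, chosen below, and let the cross gain be $3/2+\xi_j(t)$. After each slot, reveal

$$X(t)=\sum_{j\ge2}(3/2+\xi_j(t))\,p_j(t).$$

This number, together with the powers, determines all the losses.

*Step 1: good slots.* Every effective gain $w_k$, that is, the SINR per unit power, is at least $\Gamma$. The best response is $\Gamma/w_k\le1$. The loss has slope at most $-1$ to its left and slope $1$ to its right. Hence $\mathrm{Gap}_k\ge|p_k-\Gamma/w_k|$.

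Call a slot *good* if all gaps are at most $\eta$, a small constant chosen at the end. Let $I_2$ be the total power at receiver 2, including noise, and put $\mu=\Gamma I_2/(1+\Gamma)\ge\Gamma/2$. This is a known function of the powers. In a good slot,

$$|p_j/\mu-1/b_j|\le\eta/\Gamma\quad(j\ge2),\qquad|X+1-p_1/\Gamma|\le\eta/\Gamma.\tag{11}$$

*Step 2: the direct gains.* Choose an integer $d$ such that $Q=2dK$ satisfies $1/K+4/Q\le\beta$. Let

$$b_j(t)=b_0+\zeta\sin\big(\pi(t-j)/K\big).$$

Consider the map $P\mapsto\big(\sum_jP_j(t)/b_j(t)\big)_{t=1}^Q$ on vectors of $K$ real trigonometric polynomials with period $Q$ and degree at most $d$. These polynomials and the $b_j$ are $(1/K)$-limited.

Multiply the map by $b_0$, set $\zeta=1$, and let $b_0\to0$. The limit reads $P_j(t)$ at the slots $t\equiv j\pmod K$. It is onto, since each residue class has $2d$ points per period. Some maximal minor is therefore a nonzero rational function of $(b_0,\zeta)$. Choose these parameters so that the minor is nonzero and $1\le b_j\le2$.

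For each integer $l$, we can now choose $P^l$, depending only on $l$ modulo $Q$, such that $\sum_jP_j^l(t)/b_j(t)=\mathbf 1\{t\equiv l\bmod Q\}$ at integer $t$. Let

$$\phi(t)=\Big(\frac{\sin(\pi t/Q)}{\pi t/Q}\Big)^2.$$

This function is $(2/Q)$-limited and satisfies $\sum_{l\in\mathbb Z}\phi(t-lQ)=1$. For $u\in\mathbb R^T$, define $f_u(t)=\sum_{l=1}^Tu_lP^l(t)\phi(t-l)$. With a constant $A$ independent of $T$,

$$\sup_{t\in\mathbb R}|f_u(t)|\le A|u|,\qquad\sum_j\frac{f_{u,j}(t)}{b_j(t)}=u_t\quad(t=1,\dots,T).\tag{12}$$

*Step 3: hiding from the bad slots.* Let $T\ge Q$, and let $D\subset\{1,\dots,T\}$ have at most $T/(4Q)$ elements. Consider the functions

$$\chi(t)=\sum_{1\le l\le T/Q}c_l\,\phi(t-lQ),\qquad|c_l|\le1,$$

that vanish on $D$. At a vertex of this polytope of coefficients, all but at most $\#D$ of the $c_l$ equal $\pm1$. Fix such a vertex. Then $|\chi|\le1$ everywhere, and $|\chi|=1$ on a set $\mathcal J$ of at least $T/(4Q)$ slots, disjoint from $D$.

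*Step 4: a random channel.* Let $\mathcal K\subset\mathbb R^{KT}$ consist of the restrictions to $\{1,\dots,T\}$ of the $\beta$-limited vector functions with supremum less than $1/2$. It is bounded, convex and symmetric. It is also open, because $\beta$-limited functions interpolate arbitrary finite data.

Draw $\xi$ uniformly from $\mathcal K$, and fix the controller's random seed. Let $\mathcal E_D\subset\mathcal K$ be the event that the set of bad slots is exactly $D$.

Let $U$ be uniform on the cube $|u|<1/(2A)$. Then $\chi f_U\in\mathcal K$, so Fubini's theorem gives

$$\Pr(\xi\in\mathcal E_D)=\frac1{\operatorname{vol}\mathcal K}\int_{2\mathcal K}\Pr(\xi^0+\chi f_U\in\mathcal E_D)\,d\xi^0\le2^{KT}\sup_{\xi^0}\Pr(\xi^0+\chi f_U\in\mathcal E_D).\tag{13}$$

Fix $\xi^0$, and let $F$ be the set of $u$ in the cube with $\xi^0+\chi f_u\in\mathcal E_D$. For any $u\in\mathbb R^T$, simulate the controller as follows. If its powers in slot $t$ satisfy the first condition in (11), set $y_t=\sum_jp_jf_{u,j}(t)/\mu$. Otherwise, set $y_t=u_t$. Then feed back

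$$X(t)=\sum_j(3/2+\xi_j^0(t))\,p_j+\mu\,\chi(t)\,y_t.$$

The powers in slot $t$ depend only on $y_{<t}$. For $u\in F$, the simulation agrees with the real run, since each slot is either good or has $\chi(t)=0$.

By (12), $y_t=u_t+h_t(u;y_{<t})$, where $h_t$ is linear in $u$. For small $\eta$,

$$|h_t|\le KA\eta|u|/\Gamma\le|u|/4.$$

*Step 5: comparing volumes.* Replace the coordinates $u_t$ by $y_t$, one at a time. For fixed $y_{<t}$, the first $t-1$ equations form a strictly diagonally dominant linear system. They determine $u_{<t}$ from $u_{\ge t}$, and changing $u_t$ by one changes each earlier coordinate by at most one.

With $y_{<t}$ and $u_{>t}$ fixed, $y_t$ is therefore affine in $u_t$, with slope at least $3/4$. Each replacement is a measurable bijection, and Fubini's theorem gives

$$\operatorname{vol}F\le(4/3)^T\operatorname{vol}y(F).$$

On $F$, every $|y_t|$ is at most $1/A$. For $t\in\mathcal J$, the second condition in (11) confines $y_t$ to an interval of length $4\eta/\Gamma^2$ determined by $y_{<t}$. Consequently, for small $\eta$,

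$$\Pr(U\in F)\le(8/3)^T\,(2A\eta/\Gamma^2)^{T/(4Q)}.$$

Insert this bound in (13) and sum over the at most $2^T$ sets $D$. For a small enough $\eta$, independent of $T$ and of the policy, the total is at most $1/2$.

Thus, with probability at least $1/2$, more than $T/(4Q)$ slots are bad. The expected total gap is at least $\eta T/(8Q)$. Averaging over the seed and selecting one $\xi$ completes the proof. ∎

For scale, take the 2 GHz carrier used in [1] and slots of 0.5 ms. A speed of 130 km/h gives $\beta\approx0.48$, which Theorem 1 allows for any number of devices. With ten devices and two receivers, Theorem 3 applies above roughly 30 km/h.

## VI. CONCLUSIONS

With a common receiver and band-limited gains bounded away from zero, scalar loss feedback lets a whole network follow its moving equilibrium at a fading bandwidth independent of the number of devices. With two receivers, the tolerable bandwidth can be at most $1/(M-1)$.

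These are results about information, and the protocols are not yet practical. They need very accurate feedback and the cooperation of all devices. They run slightly below the rate targets, and we claim no computational efficiency. Unlike the algorithm of [1], they give no guarantee for arbitrary channels. We have not shown that the constant $1/2$ or the scaling $S^{-2}$ is optimal, and the constant $10^{-10}$ has not been optimized.
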